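# GENERAL AGENTS CAN STORE OR SAMPLE: SHORT PROOFS OF THE CAPACITY AND EXPERIENCE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that serves every reward needs accurate knowledge of its dynamics. *General Agents Must Learn Online* quantifies this need with lower bounds on the capacity and training data of frozen agents, and with a capacity–experience tradeoff proved by a coding construction. We give short, self-contained proofs of all three theorems. The tradeoff follows from a case distinction: under its hypothesis, either the capacity *alone* stores an accurate model or the interactions *alone* estimate one. Both lower bounds follow from one inequality between regret and total variation. The capacity bound is recovered exactly, and the other two theorems with better constants.

## 1 INTRODUCTION

A general agent is prepared before it knows its goal, so any feature of the environment may turn out to matter. World model theorems make this precise by recovering the dynamics from the choices of a capable agent (Richens & Everitt, 2024; Richens et al., 2025). In a *big world* (Javed & Sutton, 2024), such knowledge is expensive to collect and to keep.

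Anonymous (2026), henceforth the *source paper*, measures this expense in three theorems. The longest proof is that of the tradeoff between stored information and online experience. It discretizes rewards and kernels, sorts the kernels into bins, and decodes a family of policies by likelihood. We ask *how much of this machinery the theorems need*. Keeping the source paper's numbering, we obtain the following proofs.

- *The capacity bound is one volume comparison.* Two worlds are no farther apart than the sum of one agent's regrets in them, so each code serves only a small ball of worlds (Theorem 1).
- *The data bound is one application of Bayes' rule.* The same inequality forces two draws from the posterior to be close, while each observation removes little posterior variance (Theorem 2).
- *The tradeoff needs no binning or decoding.* One of the two resources always suffices by itself. This remains true after halving the entropy term in the hypothesis and multiplying the coefficient of experience by 128 (Theorem 3).

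Sections 4.3 and 4.4 compare the arguments with the originals. The appendices contain complete proofs and assume no result of the source paper.

## 2 PRELIMINARIES

We work in the setting of the source paper.

**Environments.** Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a discount factor $\gamma\in(0,1)$. Let $\mathcal F$ be the set of all kernels $P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, and $\mathcal R$ the set of all rewards $r:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$. A kernel has $L$ rows with $d$ free coordinates each, where

$$L:=|\mathcal S||\mathcal A|,\qquad d:=|\mathcal S|-1.$$

**Assumption 1.** *We have $|\mathcal S|\ge5$ and $|\mathcal A|\ge2$. Any pair $(s,a)$ may be queried for a fresh sample from $P(\cdot\mid s,a)$.*

**Agents.** As in the source paper, policies are deterministic. Offline training leaves a code $c$ in a nonempty finite set $\mathcal C$, and $\log_2|\mathcal C|$ is the *persistent capacity*.

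**Definition 1** (frozen and adaptive agents). *A frozen agent is a family $\pi=(\pi_r)_{r\in\mathcal R}$ of stationary policies $\pi_r:\mathcal S\to\mathcal A$. An adaptive agent consists of an encoder $P\mapsto c_P\in\mathcal C$ and a rule that reads the code, makes $K$ queries, and outputs such a family as its continuation.*

We keep the source paper's accounting. The encoder may depend on the true kernel, online memory is not charged to $\mathcal C$, and regret is measured for the continuation.

**Value functions.** For a policy $\mu$, let $\mathcal V^\mu_{P,r}(s)$ be the expectation of $\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1})$ from $s_0=s$. Let $\mathcal V^*_{P,r}$ be the optimal value.

**Definition 2** (regret). *The worst-case regret of $\pi$ under $P$ is*

$$\operatorname{Reg}_P(\pi):=\sup_{r\in\mathcal R}\max_{s\in\mathcal S}\big(\mathcal V^*_{P,r}(s)-\mathcal V^{\pi_r}_{P,r}(s)\big).$$

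**Standard facts.** We cite two results without proof.

1. A finite discounted MDP has a deterministic stationary policy that is optimal from every state (Puterman, 1994).
2. The average of $k$ independent Bernoulli$(p)$ variables exceeds $p+\eta$, for $\eta>0$, with probability at most $e^{-2k\eta^2}$ (Hoeffding, 1963).

## 3 BIG WORLD HYPOTHESIS

**How far apart are two worlds?** We use the largest total variation distance between corresponding rows:

$$\|P-Q\|:=\max_{s,a}\tfrac12\|P(\cdot\mid s,a)-Q(\cdot\mid s,a)\|_1=\max_{s,a}\max_{B\subseteq\mathcal S}\big(P(B\mid s,a)-Q(B\mid s,a)\big).$$

Dropping the last coordinate identifies a row with a point of $\Delta_d:=\{x\in\mathbb R^d_{\ge0}:\|x\|_1\le1\}$. If rows $p,q$ become points $x,y$, their last coordinates differ by at most $\|x-y\|_1$. Hence

$$\tfrac12\|x-y\|_1\le\|p-q\|_{\mathrm{TV}}\le\|x-y\|_1.\tag{1}$$

**How complex is the family of worlds?** The source paper states its theorems in terms of two quantities, of which we need only the formulas.

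**Definition 3** (packing and covering entropy bounds).

$$\underline{\mathbb H}_\epsilon(\mathcal F):=Ld\log_2\frac1{4\epsilon},\qquad \overline{\mathbb H}_\epsilon(\mathcal F):=Ld\log_2\Big(1+\frac2\epsilon\Big).$$

## 4 THEORETICAL CHARACTERIZATIONS

### 4.1 Frozen general agents

**How much must be stored?** Every frozen agent satisfies $\|P-Q\|\le\operatorname{Reg}_P(\pi)+\operatorname{Reg}_Q(\pi)$ (Lemma A.1). A single code therefore cannot serve two distant worlds.

**Theorem 1** (capacity). *Let $\delta\in(0,\frac18)$, and let each $c\in\mathcal C$ determine a frozen agent $\pi^c$. If every $P\in\mathcal F$ has a code $c$ with $\operatorname{Reg}_P(\pi^c)\le\delta$, then*

$$\log_2|\mathcal C|\ge\underline{\mathbb H}_{2\delta}(\mathcal F).$$

This is Theorem 1 of the source paper. Appendix A gives the proof.

**How much must be observed?** Consider a training procedure that observes $N$ transitions and outputs a frozen agent. It may randomize and choose its queries adaptively. This covers $n$ trajectories of length $T$, with $N=nT$. The size of the dataset in bits is $\texttt{Data}:=N\lceil\log_2|\mathcal S|\rceil$.

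**Theorem 2** (data). *Let $\delta\in(0,\frac18)$. If the output $\pi$ satisfies $\mathbb E\operatorname{Reg}_P(\pi)\le\delta$ under every $P\in\mathcal F$, then, whatever the capacity,*

$$\texttt{Data}\ge\frac{\underline{\mathbb H}_{1/(4d)}(\mathcal F)}{256\,\delta^2}.$$

Appendix B gives the proof. Theorem 2 of the source paper has the constant $7/10368<1/256$, so it follows.

### 4.2 Adaptive general agents

**Intuition.** An accurate model supports planning for every reward at once. Storing such a model has a price in bits, and estimating one has a price in samples. If two budgets add up to at least the sum of two prices, then one of the budgets meets its own price.

**Theorem 3** (capacity and experience). *Let $\delta,\alpha\in(0,1)$, and suppose that*

$$\log_2|\mathcal C|+\frac{(1-\gamma)^4\delta^2}{4\ln2}K\ \ge\ \overline{\mathbb H}_{\frac{(1-\gamma)^2\delta}{16}}(\mathcal F)+L\log_2\frac{2L}{1-\alpha}.\tag{2}$$

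*Then there is an adaptive agent such that, for every $P\in\mathcal F$, its continuation $\pi$ after $K$ interactions satisfies $\operatorname{Reg}_P(\pi)\le\delta$ with probability at least $\alpha$.*

Appendix C gives the proof. Theorem 3 of the source paper reaches the same conclusion under the hypothesis

$$\log_2|\mathcal C|+\frac{(1-\gamma)^4\delta^2}{512\ln2}K\ \ge\ 2\,\overline{\mathbb H}_{\frac{(1-\gamma)^2\delta}{16}}(\mathcal F)+L\log_2\frac{4L}{1-\alpha}.\tag{3}$$

A termwise comparison shows that (3) implies (2), so the original theorem follows in full.

### 4.3 Interpretation of the simplifications

The table records what each proof shares with the original and what it removes.

| Result | Shared with the source paper | No longer needed |
|---|---|---|
| Theorem 1 | Threshold reward, volume of an $\ell_1$ ball | Two separate action lemmas, binary search and its induction, maximum packing |
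| Theorem 2 | Family of kernels indexed by signs, regret-to-distance reduction | Kernel estimator, KL estimate and chain rule, Pinsker's inequality, averaging of pairwise tests |
| Theorem 3 | Equal sampling of rows, simulation lemma | Reward grid, dominating reference kernels, binning, likelihood weights, decoding of policy families, uniqueness of a witness kernel, Hellinger affinity |

Our proof of Theorem 1 is a direct form of the original idea. Theorem 2 receives a different analysis of the same hard family. Theorem 3 is proved with a different agent and a different argument.

### 4.4 Implications of Theorem 3

**Does the tradeoff require combining the resources?** It does not. Whenever (2) or (3) holds, the guarantee is met either by an agent that ignores its history or by one that ignores its code. These inequalities therefore do not establish a benefit from integrating offline knowledge with online experience. Such a benefit may exist for smaller budgets, about which we make no claim.

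## 5 RELATED WORK

**World model theorems.** The closest work is Anonymous (2026), to which the setting and the three theorems are due. We know of no other proofs of them. Reading a probability from the point where an agent changes its choice is an idea of Richens & Everitt (2024) and Richens et al. (2025). Cifuentes (2026), Nayebi (2026) and Lu et al. (2026) develop it further, and Letcher et al. (2026) recover dynamics from action values. Our Lemma A.1 is the source paper's Lemma B.3 with the two regrets allowed to differ.

**Statistical lower bounds.** Sign perturbations go back to Assouad (1983), and the paired form appears in Paninski (2008). Comparing two posterior draws is a familiar Bayesian device, used recently by Liu (2027, Section 2.3). Total conditional variance is also a known potential function, for example in Barak et al. (2011).

**Planning with approximate models.** The ingredients of Appendix C are classical. They are the volumetric net (Vershynin, 2018, Section 4.2), the union bound over subsets for empirical distributions (Weissman et al., 2003; Canonne, 2020), and the simulation lemma (Kearns & Singh, 2002). We reprove each one. Section 4.4 of the source paper also mentions kernel estimation as a possible implementation. Our contribution here is the case distinction showing that these tools cover the whole tradeoff.

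## 6 CONCLUSIONS

The three theorems rest on two elementary facts. An agent with low regret in two worlds forces them to be close, and an optimal agent for one world has low regret in every nearby world.

**Takeaway.** The first fact yields both lower bounds. The second yields the tradeoff, because its hypothesis always pays for *storing* a nearby world or for *sampling* one.

## A PROOF OF THEOREM 1

We cover $\mathcal F$ with one ball per code, using the following lemma.

**Lemma A.1** (Proof in Appendix A.1). *For every frozen agent $\pi$ and all $P,Q\in\mathcal F$,*

$$\|P-Q\|\le\operatorname{Reg}_P(\pi)+\operatorname{Reg}_Q(\pi).$$

Say that $c$ *serves* $P$ if $\operatorname{Reg}_P(\pi^c)\le\delta$. By the lemma, all kernels served by $c$ lie within $2\delta$ of any one of them. By (1), they lie in a product of $L$ balls of $\ell_1$ radius $4\delta$ in $\mathbb R^d$.

Each such ball is made of $2^d$ reflected copies of $4\delta\Delta_d$, so its volume is $(8\delta)^d\operatorname{vol}(\Delta_d)$. Every kernel is served, so at most $|\mathcal C|$ of these products cover $\mathcal F=\Delta_d^L$. Comparing volumes gives

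$$|\mathcal C|\,(8\delta)^{Ld}\ge1,$$

which is the theorem after taking logarithms. ∎

### A.1 Proof of Lemma A.1

Choose $s,a,B$ such that $p:=P(B\mid s,a)$ and $q:=Q(B\mid s,a)$ satisfy $p-q=\|P-Q\|$. If the lemma fails, there is a number $z$ with

$$q+\operatorname{Reg}_Q(\pi)<z<p-\operatorname{Reg}_P(\pi).\tag{4}$$

Regrets are nonnegative, so $0\le q<z<p\le1$. Let $r\in\mathcal R$ pay $\mathbf 1\{s'\in B\}$ on transitions $(s,a,s')$ from the chosen pair, and $z$ on all other transitions. A step from $(s,a)$ then pays $p$ on average under $P$, and $q$ under $Q$.

Consider a stationary policy started at $s$. If its action at $s$ is not $a$, its value is $\frac z{1-\gamma}$ under both kernels. If its action at $s$ is $a$, the first step is from $(s,a)$. Its value is then at least $\frac z{1-\gamma}+(p-z)$ under $P$, and at most $\frac z{1-\gamma}-(z-q)$ under $Q$.

Policies of both kinds exist because $|\mathcal A|\ge2$. Thus $\pi_r(s)\ne a$ gives $\operatorname{Reg}_P(\pi)\ge p-z$, while $\pi_r(s)=a$ gives $\operatorname{Reg}_Q(\pi)\ge z-q$. Each contradicts (4). ∎

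## B PROOF OF THEOREM 2

The proof has three steps. We hide random signs in the kernel, show that their variance falls slowly, and show that low regret forces it to halve.

**Step 1: a random world.** Put $m:=\lfloor|\mathcal S|/2\rfloor$, $M:=Lm$ and $\theta:=8\delta<1$. Label $2m$ of the states by pairs $(l,y)$, with $1\le l\le m$ and $y=\pm1$. Draw $M$ independent uniform signs $\sigma_j$, indexed by $j=(s,a,l)$, and set

$$P^\sigma\big((l,y)\mid s,a\big):=\frac{1+\theta y\sigma_{s,a,l}}{2m}.$$

Any remaining state has probability zero. Each differing sign contributes $\theta/m$ to the total variation distance in its row. The maximum over rows is at least the average, so

$$\|P^\sigma-P^{\sigma'}\|\ge\frac\theta M\,\#\{j:\sigma_j\ne\sigma'_j\}.\tag{5}$$

**Step 2: one observation removes little variance.** Include the training procedure's random seed in its history, so that the history determines the next query. A query at $(s,a)$ returns a uniform $l$, independent of $\sigma$. It also returns $y$ with probability $(1+\theta y\sigma_j)/2$, where $j=(s,a,l)$.

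Each likelihood factor involves a single sign. The signs therefore remain independent given the history, and this observation changes only the posterior of $\sigma_j$.

Condition on the past and on $j$. Let $u$ be the probability that $\sigma_j=1$, so that $\sigma_j$ has variance $v=4u(1-u)\le1$. Let $w_y>0$ be the probability of the answer $y$. After that answer, Bayes' rule gives the variance

$$v'=4\cdot\frac{u(1+\theta y)}{2w_y}\cdot\frac{(1-u)(1-\theta y)}{2w_y}=\frac{(1-\theta^2)v}{4w_y^2}.$$

Since $w_1+w_{-1}=1$, averaging over $y$ yields

$$\mathbb E v'=\frac{(1-\theta^2)v}{4w_1w_{-1}}\ge(1-\theta^2)v\ge v-\theta^2.$$

The variances initially sum to $M$. Hence the posterior variances $v_j$ after $N$ observations satisfy

$$\mathbb E\sum_jv_j\ge M-\theta^2N.\tag{6}$$

**Step 3: a second draw from the posterior.** Given the final history, draw $\sigma'$ from the posterior, independently of $\sigma$. The output $\pi$ is a function of that history, so $(\sigma',\pi)$ and $(\sigma,\pi)$ have the same law. Thus $\pi$ has expected regret at most $\delta$ under both $P^\sigma$ and $P^{\sigma'}$.

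Given the history, $\sigma_j\ne\sigma'_j$ has probability $v_j/2$. Lemma A.1, (5) and (6) now give

$$2\delta\ge\mathbb E\|P^\sigma-P^{\sigma'}\|\ge\frac\theta{2M}(M-\theta^2N)=4\delta\Big(1-\frac{64\delta^2N}M\Big).$$

Therefore $N\ge M/(128\delta^2)\ge Ld/(256\delta^2)$. The theorem follows because $\texttt{Data}\ge N\log_2d$ and $\underline{\mathbb H}_{1/(4d)}(\mathcal F)=Ld\log_2d$. ∎

## C PROOF OF THEOREM 3

The agent will obtain a kernel $Q$ and output, for each reward, a deterministic stationary policy that is optimal under $Q$. Call this family $\pi^Q$.

**Lemma C.1** (simulation lemma; proof in Appendix C.1). *For all $P,Q\in\mathcal F$,*

$$\operatorname{Reg}_P(\pi^Q)\le\frac{2\|P-Q\|}{(1-\gamma)^2}.$$

It is therefore enough to achieve $\|P-Q\|\le\eta$ with probability at least $\alpha$, where $\eta:=(1-\gamma)^2\delta/2<1$.

**Step 1: one resource suffices.** At least one of the following holds:

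$$\log_2|\mathcal C|\ge Ld\log_2\Big(1+\frac2\eta\Big),\tag{Store}$$

$$\frac{\eta^2K}{\ln2}\ge Ld+L\log_2\frac{2L}{1-\alpha}.\tag{Sample}$$

Indeed, their left sides add up to the left side of (2). Their right sides add up to at most the right side of (2), because

$$Ld\log_2\Big(2+\frac4\eta\Big)\le Ld\log_2\Big(1+\frac{16}\eta\Big)=\overline{\mathbb H}_{\frac{(1-\gamma)^2\delta}{16}}(\mathcal F).$$

Neither condition involves $P$, so the case is fixed in advance.

**Step 2: under (Store), keep a nearby kernel.** Consider points of $\Delta_d$ whose pairwise $\ell_1$ distances exceed $\eta$. The balls of radius $\eta/2$ around them are disjoint and lie in the ball of radius $1+\eta/2$ around the origin. By volume, there are at most $(1+2/\eta)^d$ such points.

Fix a maximal set of this kind. By maximality and (1), every row is within total variation distance $\eta$ of one of its points. At most $(1+2/\eta)^{Ld}\le|\mathcal C|$ kernels have all their rows in this set. The code can therefore name a kernel $Q$ with $\|P-Q\|\le\eta$, and the agent ignores its interactions.

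**Step 3: under (Sample), use the empirical kernel.** The condition reads

$$\frac{\eta^2K}L\ge\ln\frac{2^{|\mathcal S|}L}{1-\alpha}.$$

The right side exceeds $1$, so $K\ge L$ and $k:=\lfloor K/L\rfloor\ge K/(2L)$. The agent ignores its code, queries every pair $k$ times, and lets $Q$ be the empirical kernel. Leftover interactions are discarded.

Apply Hoeffding's inequality to $Q(B\mid s,a)-P(B\mid s,a)$ for each of the $2^{|\mathcal S|}L$ triples $(s,a,B)$. A union bound gives

$$\mathbb P\big(\|Q-P\|>\eta\big)\le2^{|\mathcal S|}L\,e^{-2k\eta^2}\le2^{|\mathcal S|}L\,e^{-\eta^2K/L}\le1-\alpha.$$

In both cases $Q$ has the required accuracy with probability at least $\alpha$, for every $P\in\mathcal F$. ∎

### C.1 Proof of Lemma C.1

Fix a reward $r$, which we omit from the subscripts, and a stationary policy $\mu$. Let $D:=\mathcal V^\mu_P-\mathcal V^\mu_Q$. Subtracting the Bellman equations at $s$, with $a=\mu(s)$, gives

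$$D(s)=\sum_{s'}(P-Q)(s'\mid s,a)\big[r(s,a,s')+\gamma\mathcal V^\mu_Q(s')\big]+\gamma\sum_{s'}P(s'\mid s,a)D(s').$$

The bracket lies in $[0,\frac1{1-\gamma}]$. The positive and negative parts of the row $(P-Q)(\cdot\mid s,a)$ each have mass at most $\|P-Q\|$. Hence

$$\|D\|_\infty\le\frac{\|P-Q\|}{1-\gamma}+\gamma\|D\|_\infty,\qquad\text{so}\qquad\|D\|_\infty\le\beta:=\frac{\|P-Q\|}{(1-\gamma)^2}.$$

Apply this to a stationary policy $\mu$ that is optimal under $P$, and to $\nu:=\pi^Q_r$. At every state,

$$\mathcal V^*_P=\mathcal V^\mu_P\le\mathcal V^\mu_Q+\beta\le\mathcal V^\nu_Q+\beta\le\mathcal V^\nu_P+2\beta.$$

Since $r$ was arbitrary, the lemma follows. ∎
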